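# A Sharp Identifiability Threshold for Bidirectional Exponential Family Attention on Generic Discrete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential family attention (EFA) predicts each observation from the others through an exponential family. That family is often wrong, as with a Poisson law for bounded ratings or a softmax much narrower than its vocabulary. The best possible network then learns only the conditional means of a $K$-dimensional statistic. We determine how much of the data distribution these means retain.

Consider $I\ge2$ observations with $D>K$ possible values each, a fixed statistic in general position, and a generic positive distribution. If
$$IKD^{I-1}\ \ge\ D^I-(D-K-1)^I-1,$$
the means determine the joint law of every $I-1$ observations, among all distributions on the same alphabet. Otherwise, the expectation of any prescribed nonconstant function is generically undetermined. Thus five observations suffice for five-level ratings under squared loss, and two suffice for a softmax of width $K\ge\sqrt{2D}$. For unidirectional prediction with $K\le D-2$, no length suffices.

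We also give the exact criterion for mixed data types, and show that almost every distribution generated by one self-attention layer is generic. For two tokens, a randomly perturbed distribution, and well-conditioned embeddings of width a large constant times $\sqrt D$, a convex program recovers the marginals with polynomial error amplification.

## 1 Introduction

Wibisono and Wang (2025) introduced exponential family attention as a generative model for ratings, baskets, and spatial measurements. An attention network reads the context of an observation and returns the natural parameter of an exponential family. In the bidirectional version, the context consists of all other observations, and training maximizes the pseudo-likelihood.

The classical justification for this objective is Brook's lemma: the full conditionals of a positive distribution determine it (Brook, 1964; Besag, 1974). But EFA generally cannot learn the full conditionals. Its output has $K$ free parameters, whereas a law on $D$ values has $D-1$. In language modeling this restriction is called the softmax bottleneck (Yang et al., 2018). Does an optimally trained model nevertheless determine the distribution of its data?

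**Why means can suffice.** Take two observations and a sufficient statistic $t$, and write $T=(1,t)$. The matrix $\mathbb E[T(Y_1)T(Y_2)^\top]$ can be computed by conditioning on either observation:
$$\sum_a p_1(a)\,T(a)\,\mathbb E[T(Y_2)\mid Y_1=a]^\top=\sum_b p_2(b)\,\mathbb E[T(Y_1)\mid Y_2=b]\,T(b)^\top. \tag{1}$$
The network supplies both conditional means. This leaves $(K+1)^2$ linear equations for the $2D$ marginal probabilities. Longer sequences supply more equations, many of them redundant. The problem is to find their exact rank.

**An all-or-nothing threshold.** We compute this rank for generic positive distributions on finite alphabets, for every fixed statistic in general position. From an explicit length $I^*(D,K)$ onward, only a top-order interaction is lost, and all proper marginals are determined. Below that length, even the probability of a given symbol at a given site is undetermined. The threshold is about $0.797D$ for a scalar statistic and large $D$, and about $1+2D/K^2$ for large $K$.

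**This work.** Theorem 1 gives the criterion for mixed data types, and Corollary 1 gives the threshold. Theorem 2 proves stable recovery for two tokens with wide embeddings in a smoothed model. Propositions 1 and 2 extend the identification result to almost every member of two structured families: attention-generated sequences, and Markov random fields with sufficiently large cliques.

The identifiability theorem of Wibisono and Wang concerns the embeddings of networks that make equal predictions. Ours concerns the data distributions that lead to equal predictions. Its proof combines a theorem of Lovász (1977) with an inequality for lines in a grid. Appendix A discusses earlier work.

## 2 What exponential family attention learns

We first describe the population fit of EFA (Section 2.1), and then the set of distributions that share this fit (Section 2.2).

### 2.1 The population fit

Let $Y=(Y_1,\dots,Y_I)$, $I\ge2$, have a strictly positive law $p$ on $\mathcal Y=\prod_i\mathcal Y_i$, where $|\mathcal Y_i|=D_i<\infty$. At site $i$, EFA uses a regular exponential family with sufficient statistic $t_i\in\mathbb R^{K_i}$ and log-partition function $A_i$. We assume $1\le K_i\le D_i-1$. The support of the family contains $\mathcal Y_i$ and may be larger.

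**Assumption 1 (General position).** The statistics $t_i$ are fixed. The values of $t_i$ at any $K_i+1$ distinct symbols of $\mathcal Y_i$ are affinely independent.

**Example 1 (Ratings and quantized measurements).** Poisson, binomial, and fixed-variance Gaussian outputs have $t(a)=a$. A Gaussian output with a predicted variance has $t(a)=(a,a^2)$. Both statistics satisfy Assumption 1 by the Vandermonde determinant.

**Example 2 (Tokens).** For the output $\operatorname{softmax}(\boldsymbol\delta^\top\kappa)$, the statistic is the center embedding $t(a)=\boldsymbol\delta_a\in\mathbb R^K$. Almost every embedding matrix satisfies Assumption 1.

Up to a constant, the population pseudo log-likelihood is
$$\sum_i\mathbb E\big[\kappa_i(Y_{-i})^\top t_i(Y_i)-A_i(\kappa_i(Y_{-i}))\big].$$
Its maximizer over all functions $\kappa_i$ satisfies
$$\nabla A_i(\kappa_i(y_{-i}))=m_i(y_{-i}):=\mathbb E_p[t_i(Y_i)\mid Y_{-i}=y_{-i}]. \tag{2}$$
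This is the usual quasi-likelihood principle (Wedderburn, 1974; Gouriéroux et al., 1984). For a regular minimal family, $\nabla A_i$ is a bijection onto the interior of the convex support (Barndorff-Nielsen, 1978). Hence (2) has a unique solution, and an optimal, unrestricted network carries exactly the information in $m=(m_1,\dots,m_I)$.

### 2.2 What identifiability means here

Let $\mathcal F(p)$ be the set of all probability laws $q$ on $\mathcal Y$, positive or not, with the same conditional means as $p$:
$$\sum_{a\in\mathcal Y_i}q(a,y_{-i})\,\big(t_i(a)-m_i(y_{-i})\big)=0\qquad\text{for all }i,\ y_{-i}. \tag{3}$$

One ambiguity is unavoidable. Define
$$N_i=\Big\{\varphi\in\mathbb R^{\mathcal Y_i}:\sum_a\varphi(a)=0,\ \sum_a\varphi(a)t_i(a)=0\Big\},\qquad N=N_1\otimes\cdots\otimes N_I.$$
A table lies in $N$ exactly when summing it against $1$ or $t_i$ over any coordinate $i$ gives zero. Thus $q-p\in N$ if and only if $q$ has the same conditional means and the same $(I-1)$-site marginals as $p$.

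**Definition 1 (Mean identifiability).** The law $p$ is *mean-identifiable* if every $q\in\mathcal F(p)$ has the same $(I-1)$-site marginals as $p$. Equivalently, $\mathcal F(p)$ consists of the probability laws in $p+N$.

If $K_i=D_i-1$ at even one site, such as a binary one, then $N=0$. Mean identifiability then determines all of $p$.

**Definition 2 (Genericity).** A property holds for *generic* $p$ if it holds for all positive laws outside the zero set of a polynomial that does not vanish identically on the simplex.

**Remark 1 (Unidirectional prediction).** Suppose $K_i\le D_i-2$, and choose a small nonzero $\varphi\in N_i$. Add it to each conditional law of $Y_i$ given $Y_{1:i-1}$, keeping the other sequential conditionals. All means $\mathbb E[t_j(Y_j)\mid Y_{1:j-1}]$ stay the same, while the law of $Y_i$ changes by $\varphi$. So the unidirectional fit fails to determine even this one-site marginal, for every positive $p$ and every length.

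## 3 Theoretical guarantees for bidirectional EFA

Section 3.1 determines when the means identify a generic law. Section 3.2 shows how to carry out the recovery.

### 3.1 The identifiability threshold

For a nonempty set of sites $S\subseteq[I]$, put
$$c(S)=1-\prod_{i\in S}\Big(1-\frac{K_i+1}{D_i}\Big)-\prod_{i\in S}\frac1{D_i},\qquad c_*=\min_{\pi}\sum_{S\in\pi}c(S),$$
where $\pi$ ranges over the partitions of $[I]$. The next theorem is proved in Appendix C.

**Theorem 1 (All-or-nothing identifiability).** *Suppose Assumption 1 holds.*

*(a) For generic $p$, the polytope $\mathcal F(p)$ has dimension $|\mathcal Y|(1-c_*)-1$.*

*(b) If $c_*=c([I])$, then generic $p$ is mean-identifiable.*

*(c) If $c_*<c([I])$, then no positive $p$ is mean-identifiable. Moreover, fix any nonconstant $f:\mathcal Y\to\mathbb R$. For generic $p$, the expectation $\mathbb E_qf$ is not constant over $q\in\mathcal F(p)$.*

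The statistics need not be generic, so the theorem applies to $t(a)=a$. When the sites have equal dimensions, the minimum over partitions can be evaluated (Appendix D).

**Corollary 1 (The threshold length).** *Suppose Assumption 1 holds with $D_i=D$ and $K_i=K$. Generic $p$ is mean-identifiable if and only if*
$$IKD^{I-1}\ge D^I-(D-K-1)^I-1. \tag{4}$$
*Among $I\ge2$, this holds exactly from some length $I^*=I^*(D,K)$ onward. Furthermore:*

*(a) $I^*=2$ if and only if $(K+1)^2\ge2D-1$.*

*(b) For $K\ge2$,*
$$\frac{2D-1}{(K+1)^2}\le I^*-1\le\Big\lceil\frac{2D}{K^2-1}\Big\rceil.$$

*(c) For fixed $K$ and $D\to\infty$, the ratio $I^*/D$ tends to the positive root of $Kx=1-e^{-(K+1)x}$.*

**Table 1.** Thresholds computed from (4).

| Alphabet and output family | $D$ | $K$ | $I^*$ |
|---|---|---|---|
| Three-level ratings, Poisson | 3 | 1 | 3 |
| Five-level ratings, squared loss | 5 | 1 | 5 |
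| Eight-bit measurements, squared loss | 256 | 1 | 205 |
| Small catalog, softmax | 63 | 32 | 2 |
| BERT-sized vocabulary, softmax | 30,522 | 768 | 2 |

**Remark 2 (Learned embeddings).** Suppose (4) holds. By Fubini's theorem, for almost every $p$, almost every embedding matrix makes $p$ mean-identifiable. One may therefore learn the embeddings, add arbitrarily small Gaussian noise, freeze them, and refit the network. We make no claim about an unperturbed learned embedding.

### 3.2 Stable recovery

Given fitted means $\hat m$, let $\hat q$ minimize the convex function
$$\operatorname{res}_{\hat m}(q)=\sum_i\sum_{y_{-i}}\Big\|\sum_aq(a,y_{-i})\big(t_i(a)-\hat m_i(y_{-i})\big)\Big\|_2 \tag{5}$$
over probability laws. If $\hat m=m$, the minimizers form $\mathcal F(p)$.

**Long sequences.** The program need not be solved on all of $\mathcal Y$. In the setting of Corollary 1 with $I\ge I^*$, choose $I^*$ sites that include $i$ and $j$, and freeze the others. The means of the resulting conditional law are restrictions of $m$. For generic $p$, all these conditional laws are mean-identifiable.

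Thus $I^*D^{I^*-1}$ evaluations of the exact means determine the law of $Y_i$ given all sites other than $i$ and $j$. For fixed $j$, these are the true full conditionals of $Y_{-j}$, and they define a Gibbs sampler for its law. When $I^*=2$, each update uses $2D$ evaluations, whatever the sequence length.

**Inexact means.** For the two-site problem we can bound the effect of errors. Let both alphabets be $[D]$, with $D\ge600$ and a common statistic $t$. Put $T(a)=(1,t(a))$ and $s=\lceil2\sqrt D\rceil$.

**Assumption 2 (Well-conditioned embeddings).** For some $\gamma\in(0,1]$, all $\|T(a)\|_2\le1/\gamma$. Any $10s$ of these vectors are linearly independent, with least singular value at least $\gamma$.

**Assumption 3 (Smoothed distribution).** We have $p(a,b)\propto W_{ab}$, where the $W_{ab}\in(0,1]$ are independent and have densities bounded by $1/\sigma$.

Standard Gaussian embeddings with $20s\le K<D$ satisfy Assumption 2 with $\gamma=D^{-3}$, with probability tending to one as $D\to\infty$. Assumption 3 covers any table with entries in $[0,1-\sigma]$ after adding independent uniform noise on $(0,\sigma]$.

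**Theorem 2 (Polynomial stability).** *Under Assumptions 2 and 3, let $\Gamma=\lceil48D^2/(\sigma\gamma^4)\rceil$. With probability at least $1-2\Gamma^{-4s}$ over $W$, the following holds for all $\varepsilon\ge0$. If $\|\hat m_i(b)-m_i(b)\|_2\le\varepsilon$ for all $i,b$, then the marginals of any minimizer of (5) satisfy*
$$\Big|\frac{\hat q_i(a)}{p_i(a)}-1\Big|\le2\Gamma^{10}\varepsilon\qquad(i=1,2;\ a\in[D]).$$

The proof is in Appendix E. By Corollary 1(a), width of order $\sqrt D$ is necessary for two sites even with exact means. We have not optimized the constants or the exponent.

## 4 Examples of mean-identifiable distributions

A model with few parameters occupies a null subset of the simplex, so it could lie inside the exceptional set of Theorem 1. We rule this out for two families. The proofs are in Appendices F and G.

### 4.1 Attention-generated sequences

Consider the one-layer unidirectional model in Section 2.1 of Wibisono and Wang (2025), with any width $d\ge1$ and $D\ge2$ tokens. Given a prefix $y_{1:i-1}$, set $z_j=\boldsymbol\beta_{y_j}+\mathbf p_j$ for $j<i$, and $z_i=\boldsymbol\beta_{\texttt{[MASK]}}+\mathbf p_i$. The next token has law
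$$\operatorname{softmax}\Big(\boldsymbol\delta^\top\sum_{j\le i}a_jW^{\mathcal V}z_j\Big),\qquad a_j\propto\exp\big((W^{\mathcal Q}z_j)^\top W^{\mathcal K}z_i/d\big),\quad\sum_{j\le i}a_j=1.$$
Write $p_\theta$ for the resulting law on $[D]^I$.

**Proposition 1 (Attention satisfies no polynomial identity).** *If a polynomial $\Delta$ does not vanish identically on the simplex, then $\Delta(p_\theta)\ne0$ for Lebesgue-almost every $\theta$. Hence each generic conclusion of Theorem 1 holds for almost every $p_\theta$.*

### 4.2 Markov random fields

**Proposition 2 (From cliques to the whole field).** *In the setting of Corollary 1, let $\mathcal S$ be a connected hypergraph covering $[I]$, with all edges of size at least $I^*$. Then*
$$p(y)\propto\exp\sum_{S\in\mathcal S}\psi_S(y_S)$$
*is mean-identifiable for Lebesgue-almost every choice of the tables $\psi_S$.*

When $(K+1)^2\ge2D-1$, this covers almost every pairwise field on a connected graph, including almost every inhomogeneous Markov chain.

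**Remark 3 (Genericity cannot be dropped).** Suppose the observations are independent and $K_i\le D_i-2$. Changing the $i$-th factor by a small element of $N_i$ preserves all conditional means. Such a law is not mean-identifiable at any length.

## 5 Discussion

For generic positive discrete data and a fixed statistic in general position, a misspecified output family costs bidirectional EFA only a top-order interaction once $I\ge I^*$. Every proper marginal can be recovered by comparing the optimal predictions across contexts. Unidirectional prediction has no such property when $K\le D-2$.

These results concern the information in an optimal or nearly optimal predictor. They do not show that training finds one. Three questions remain open: quantitative stability for scalar statistics, identification with jointly optimized embeddings, and the threshold for pairwise fields with a scalar statistic.

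# SUPPLEMENTARY MATERIAL

## A Related work

**Conditional specification.** Brook (1964) and Besag (1974) recover a joint law from its complete conditionals. Arnold et al. (1999) survey weaker specifications, mostly bivariate, such as one conditional family together with one regression function. Bryc (2001) identifies the one-dimensional laws of certain stationary fields from two conditional moments of prescribed polynomial form. We know of no earlier generic identification theorem, or threshold, for leave-one-out means alone.

**Masked prediction.** The closest work is Liu et al. (2022), who ask when optimal squared-loss predictors identify a hidden Markov model. Their competing distributions belong to the same parametric family, and their discrete targets are one-hot vectors. We allow every competing law on the alphabet and a target of any dimension. Cai and Shi (2026) study the stability of recovery from complete block conditionals, and show that it can be exponentially poor for data with separated modes. Theorem 2 concerns two sites and does not exclude that phenomenon in long sequences.

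**Identifiability of networks.** Roeder et al. (2021), Henry et al. (2024), Wibisono and Wang (2025), and Konda (2026) ask which representations or weights are determined by the function a network computes. Independence of exponentials, which we use for Proposition 1, is also a tool in Konda's work.

**Proof techniques.** Lemma 1 is due to Lovász (1977). Lovász and Yemini (1982) applied it to planar rigidity, and Raz and Wigderson (2019) give a detailed treatment, including genericity. The random ordering in Lemma 2 is in the spirit of the standard proof of the Caro–Wei bound. Appendix E adapts the division into compressible and incompressible vectors used by Rudelson and Vershynin (2008). Assumption 2 is a robust Kruskal rank condition, as in Bhaskara et al. (2014).

## B Generic hyperplanes in Lovász (1977)

Let $(U_e)_{e\in E}$ be finitely many nonzero subspaces of a finite-dimensional real space $V$. For $C\subseteq E$ and $p\in V^*$, write
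$$U(C)=\sum_{e\in C}U_e,\qquad R_C(p)=\sum_{e\in C}(U_e\cap\ker p).$$

**Lemma 1 (Lovász).** *If $p$ is nonzero on every $U_e$, then*
$$\dim R_E(p)\le\min_{\mathcal C}\sum_{C\in\mathcal C}(\dim U(C)-1),$$
*where $\mathcal C$ ranges over the partitions of $E$. Equality holds outside the zero set of a nonzero homogeneous polynomial in $p$.*

We include a short proof. It differentiates linear dependencies, a standard device in rigidity theory.

*Proof.* The inequality follows from $R_C(p)\subseteq U(C)\cap\ker p$.

For each nonempty $C\subseteq E$, consider the linear map
$$\Psi_C(p):\bigoplus_{e\in C}U_e\to V\oplus\mathbb R^C,\qquad\omega\mapsto\Big(\sum_e\omega_e,\ (p(\omega_e))_e\Big).$$
Each row is constant or linear in $p$, so its minors are homogeneous. Outside the zero set of a nonzero homogeneous polynomial, all these maps have maximal rank and $p$ is nonzero on every $U_e$. Fix such a $p$. We find a partition attaining equality by induction on $|E|$.

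Every $q\in V^*$ that annihilates $R_E(p)$ satisfies $q|_{U_e}=\lambda_ep|_{U_e}$ for some scalars $\lambda_e$. Suppose that, for every such $q$, the $\lambda_e$ are all equal. Then every such $q$ annihilates $U(E)\cap\ker p$. Hence $R_E(p)=U(E)\cap\ker p$, and the one-class partition attains equality. This includes the case $|E|=1$.

Otherwise, fix $q$ with nonconstant $\lambda$. Let $\omega\in\ker\Psi_E(p)$ and $h\in V^*$. The rank is locally constant, so $\omega$ extends to a smooth curve $\omega(x)\in\ker\Psi_E(p+xh)$. Differentiating at zero gives
$$\sum_e\dot\omega_e=0,\qquad h(\omega_e)=-p(\dot\omega_e).$$
Since $\dot\omega_e\in U_e$,
$$h\Big(\sum_e\lambda_e\omega_e\Big)=-\sum_e\lambda_ep(\dot\omega_e)=-q\Big(\sum_e\dot\omega_e\Big)=0.$$
As $h$ was arbitrary, $(\lambda_e\omega_e)_e$ also lies in $\ker\Psi_E(p)$.

This kernel is therefore closed under multiplication by polynomials in $\lambda$, and so by the indicator of each level set $C$ of $\lambda$. It follows that $R_E(p)=\bigoplus_CR_C(p)$. Apply the induction hypothesis to each level set. $\blacksquare$

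## C Proof of Theorem 1

We regard a table $q$ as the functional $q(u)=\sum_yq(y)u(y)$ on $\mathbb R^{\mathcal Y}$. The *line* $\ell_i(y)$ consists of the points that agree with $y$ outside coordinate $i$. Let $E$ be the set of all lines.

For a line $\ell$ in direction $i$, let $U_\ell$ be the space of functions that vanish off $\ell$ and are affine in $t_i(y_i)$ on $\ell$. The coordinates of $\mathbf 1_\ell\,(t_i-m_i)$ span $U_\ell\cap\ker p$. So (3) says that $q$ annihilates $R(p):=R_E(p)$. Since $p$ is positive and $1\notin R(p)$,
$$\dim\mathcal F(p)=|\mathcal Y|-1-\dim R(p). \tag{6}$$

For $C\subseteq E$, define $S_C(y)=\{i:\ell_i(y)\in C\}$. Call $y$ *covered* by $C$ if this set is nonempty.

**Lemma 2 (Lines in a grid).** *For every nonempty $C\subseteq E$,*
$$\dim U(C)-1\ \ge\sum_{y\text{ covered}}c(S_C(y)).$$
*The inequality is strict if $C\ne E$ and $C$ covers every point.*

*Proof.* Order the alphabets independently and uniformly at random, and order $\mathcal Y$ lexicographically. On a line in direction $i$, this induces the order of $\mathcal Y_i$.

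Suppose that, for some $i\in S_C(y)$, the symbol $y_i$ is among the first $K_i+1$ in its alphabet. By Assumption 1, some affine function of $t_i$ equals one at $y_i$ and zero at the other $K_i$ of these symbols. Placing it on $\ell_i(y)$ gives an element of $U(C)$ whose first nonzero entry is at $y$. Vectors with different first nonzero positions are linearly independent. Taking the expected number of such points gives
$$\dim U(C)\ge\sum_{y\text{ covered}}\Big[1-\prod_{i\in S_C(y)}\Big(1-\frac{K_i+1}{D_i}\Big)\Big]. \tag{7}$$

The least covered point comes first on every line of $C$ through it. A given covered point $y$ has this property with probability $\prod_{i\in S_C(y)}D_i^{-1}$. By the union bound,
$$1\le\sum_{y\text{ covered}}\ \prod_{i\in S_C(y)}\frac1{D_i}. \tag{8}$$
Subtracting (8) from (7) proves the inequality.

If every point is covered, the sum in (8) has $|\mathcal Y|$ terms, each at least $1/|\mathcal Y|$. If also $C\ne E$, then $S_C(y)\ne[I]$ for some $y$, and that term is strictly larger. $\blacksquare$

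**Lower bound over partitions.** Let $\mathcal C$ be a partition of $E$. At each point $y$, the nonempty sets $S_C(y)$, $C\in\mathcal C$, form a partition $\pi_y$ of $[I]$. Lemma 2 gives
$$\sum_{C\in\mathcal C}(\dim U(C)-1)\ge\sum_y\sum_{S\in\pi_y}c(S)\ge|\mathcal Y|c_*. \tag{9}$$

**A partition attaining the bound.** Let $\pi$ attain $c_*$. For each $S\in\pi$ and each value of $y_{-S}$, form one class from all lines in that slice. These classes partition $E$.

Put $D_S=\prod_{i\in S}D_i$. Within an $S$-slice, the annihilator of $U(C)$ is $\bigotimes_{i\in S}N_i$. Therefore
$$\dim U(C)-1=D_S-\prod_{i\in S}(D_i-K_i-1)-1=D_S\,c(S).$$
There are $|\mathcal Y|/D_S$ such slices, so the total is $|\mathcal Y|c_*$.

By Lemma 1, $\dim R(p)\le|\mathcal Y|c_*$ for every positive $p$, with equality for generic $p$. With (6), this proves (a).

**Part (b).** The polytope $\mathcal F(p)$ contains a neighborhood of $p$ in $p+N$, and
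$$\dim N=|\mathcal Y|\big(1-c([I])\big)-1.$$
If $c_*=c([I])$, the two dimensions agree for generic $p$. Hence $\mathcal F(p)\subseteq p+N$.

**Part (c).** If $c_*<c([I])$, then $\dim\mathcal F(p)>\dim N$ for every positive $p$. This proves the first claim.

Now fix a nonconstant $f$. Add the subspace $U_0=\operatorname{span}\{1,f\}$ to the family, and take $p$ generic for both $E$ and $E\cup\{0\}$. Suppose $q(f)$ is constant on $\mathcal F(p)$. Since $p$ is positive, this forces $f\in R(p)+\operatorname{span}\{1\}$, and so $f-p(f)\in R(p)$. That vector spans $U_0\cap\ker p$. Hence $R_{E\cup\{0\}}(p)=R(p)$.

By Lemma 1, some partition of $E\cup\{0\}$ has total $|\mathcal Y|c_*$. Let $C\cup\{0\}$, with $C\subseteq E$, be the class containing $0$. By (9), deleting $0$ cannot lower the total. So $C$ is nonempty, $U_0\subseteq U(C)$, and the remaining partition attains equality in (9).

Since $1\in U(C)$, the class $C$ covers every point. The strict case of Lemma 2 then forces $C=E$. But the total for this partition is $|\mathcal Y|c([I])>|\mathcal Y|c_*$, a contradiction. $\blacksquare$

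## D Proof of Corollary 1

Put $r=K+1$ and $\rho=r/D$. Then $c(S)=g(|S|)$, where
$$g(x)=1-(1-\rho)^x-D^{-x}$$
is concave on $[1,\infty)$ and $g(1)=K/D$.

Let $\mu=\min\{g(1),g(I)/I\}$. The concave function $g(x)-\mu x$ is nonnegative at $1$ and $I$, and hence between them. Every partition therefore has total at least $I\mu$. This value is attained by the singletons or by the one-class partition. So $c_*=c([I])$ exactly when $g(I)\le Ig(1)$, which is (4). Since $g(x)-xg(1)$ is concave and vanishes at $1$, once (4) holds at some $I\ge2$ it holds at all larger lengths. It holds when $IK\ge D$, so $I^*$ is finite.

Write $\phi(j)=1-(1-\rho)^j$, with $\phi(0)=0$. Summing a geometric series turns (4) into
$$r\sum_{j=0}^{I-1}\phi(j)\ge I-D^{1-I}. \tag{10}$$
For $I=2$, this reads $r^2\ge2D-1$, proving (a).

For (b), use $\phi(j)\le j\rho$ and $D^{1-I}\le I/(2D)$. Then (10) implies $I-1\ge(2D-1)/r^2$. Conversely, concavity of $\phi$ and the bound $(1-\rho)^n\le(1+n\rho)^{-1}$ give
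$$\sum_{j=0}^{I-1}\phi(j)\ge\frac I2\,\phi(I-1)\ge\frac I2\cdot\frac{(I-1)\rho}{1+(I-1)\rho}.$$
So (10) holds when $(I-1)\rho\ge2/(r-2)$, that is, when $I-1\ge2D/(K^2-1)$.

For (c), let $I/D\to x>0$. Then $g(I)-Ig(1)\to1-e^{-rx}-Kx$. This limit is positive below its unique positive root and negative above it. $\blacksquare$

## E Proof of Theorem 2

For $v=(\alpha,\beta)\in\mathbb R^D\times\mathbb R^D$, define
$$L(v)=\sum_{a,b}(\alpha_a-\beta_b)W_{ab}\,T(a)\otimes T(b).$$
This linear map vanishes on constant vectors. It satisfies $\|L(v)\|_2\le\Lambda\|v\|_\infty$, where $\Lambda=2D^2/\gamma^2$. Let $\operatorname{osc}(v)$ be the largest coordinate of $v$ minus the smallest. We first prove that, with the stated probability,
$$\|L(v)\|_2\ge\Lambda\Gamma^{-10}\operatorname{osc}(v)\qquad\text{for all }v. \tag{11}$$
We may assume $\min v=0$ and $\max v=1$. Set $h=\Gamma^{-3}$ and $h'=\Gamma^{-10}$. Note that $D\ge600$ implies $D\ge12s$.

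**A small-ball bound.** Fix a vector $u=(\alpha,\beta)$. Suppose $|\alpha_a-\beta_b|\ge\zeta$ on a rectangle $A\times B$ with $|A|,|B|\le10s$. The vectors $T(a)\otimes T(b)$ on this rectangle have least singular value at least $\gamma^2$, so they have dual vectors of norm at most $\gamma^{-2}$.

Condition on the entries of $W$ outside the rectangle, and pair $L(u)$ with these dual vectors. The event $\|L(u)\|_2\le\eta$ confines each remaining entry to a fixed interval of length at most $2\eta/(\gamma^2\zeta)$. Hence
$$\mathbb P(\|L(u)\|_2\le\eta)\le\Big(\frac{2\eta}{\sigma\gamma^2\zeta}\Big)^{|A||B|}. \tag{12}$$

**Spread vectors.** Call $v$ *spread* if $|\alpha_a-\beta_b|\ge h$ on some $s\times s$ rectangle. Round such a $v$ to a vector $u$ in the grid of mesh $h'$ on $[0,1]^{2D}$. The gaps on the rectangle remain at least $h/2$. By (12),
$$\mathbb P(\|L(u)\|_2\le2\Lambda h')\le(\Gamma^{-6}/3)^{s^2}.$$
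Since $s^2\ge4D$, the grid has at most $(2/h')^{2D}\le(\sqrt2\,\Gamma^5)^{s^2}$ points. Except with probability $\Gamma^{-s^2}$, every spread $v$ therefore satisfies $\|L(v)\|_2\ge2\Lambda h'-\Lambda h'=\Lambda h'$.

**The remaining vectors.** Let $\alpha^-$ and $\alpha^+$ be the $s$-th smallest and $s$-th largest coordinates of $\alpha$. Define $\beta^\pm$ likewise. If $v$ is not spread, then
$$\alpha^+-\beta^-<h,\qquad\beta^+-\alpha^-<h.$$
All four numbers thus lie within $2h$ of $\alpha^-$. So do all but at most $2s$ coordinates of $\alpha$, and all but at most $2s$ coordinates of $\beta$.

Subtract $\alpha^-$ from $v$, set these nearby coordinates to zero, and round the others to $h\mathbb Z\cap[-1,1]$. The result $u$ satisfies $\|v-\alpha^-\mathbf 1-u\|_\infty\le2h$. Since $\operatorname{osc}(v)=1$, we also have $\|u\|_\infty\ge1/4$. There are at most $(6D/h)^{4s}\le\Gamma^{16s}$ such vectors $u$.

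Pair a largest coordinate of $u$, in absolute value, with $10s$ zero coordinates on the other side. Applying (12) to this rectangle gives
$$\mathbb P(\|L(u)\|_2\le3\Lambda h)\le(\Gamma h)^{10s}=\Gamma^{-20s}.$$
Except with probability $\Gamma^{-4s}$, every such $v$ satisfies $\|L(v)\|_2\ge3\Lambda h-2\Lambda h=\Lambda h$. As $s^2\ge4s$, this proves (11).

**The recovered marginals.** For every law $q$, we have $|\operatorname{res}_{\hat m}(q)-\operatorname{res}_m(q)|\le2\varepsilon$. Since $\operatorname{res}_m(p)=0$, it follows that $\operatorname{res}_m(\hat q)\le4\varepsilon$.

Take $\alpha_a=\hat q_1(a)/p_1(a)$ and $\beta_b=\hat q_2(b)/p_2(b)$. Then $L(v)/\sum W_{ab}$ is the difference of the two sides of (1), with $\hat q_i$ in place of $p_i$. Compare each side with $\sum_{a,b}\hat q(a,b)T(a)\otimes T(b)$. This gives
$$\|L(v)\|_2\le D^2\gamma^{-1}\operatorname{res}_m(\hat q)\le4D^2\varepsilon/\gamma.$$
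By (11), $\operatorname{osc}(v)\le2\Gamma^{10}\varepsilon$. Finally, $\sum_ap_1(a)\alpha_a=1$, so every coordinate of $v$ lies within $\operatorname{osc}(v)$ of one. $\blacksquare$

**Gaussian embeddings.** Let $20s\le K<D$. The distance from $t(a)$ to the span of $10s-1$ other embeddings is the norm of a standard Gaussian vector of dimension at least $10s$. It is below $D^{-2}$ with probability at most $D^{-20s}$, and there are at most $D^{10s}$ choices of these vectors. When all such distances exceed $D^{-2}$, every least singular value in Assumption 2 is at least $D^{-2}/\sqrt{10s}\ge D^{-3}$. By Markov's inequality, $\max_a\|T(a)\|_2\le D^3$ except with probability $D^{-4}$.

## F Proof of Proposition 1

The function $\theta\mapsto\Delta(p_\theta)$ is real analytic, so it suffices to show that it is not identically zero. Restrict all parameters to the first embedding coordinate, and set the mask embedding to zero. Write $\beta_a$ and $\tau_j$ for the scalar token and position embeddings.

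For a prefix $w$ of length $i-1$, the logit of token $a$ is then $v\delta_ak_w$, where $v$ and $\xi$ are free scalars and
$$k_w=\frac{\sum_{j\le i}z_je^{\xi\tau_iz_j}}{\sum_{j\le i}e^{\xi\tau_iz_j}},\qquad z_j=\beta_{w_j}+\tau_j\ \ (j<i),\qquad z_i=\tau_i.$$

**The functions $k_w$ have no integer relation.** Suppose $\sum_wn_wk_w\equiv0$ with integers $n_w$, not all zero. Let $i-1$ be the greatest length with a nonzero coefficient, and let $\mathcal W$ be the prefixes of that length.

Shorter prefixes do not involve $\tau_i$. Hence $\sum_{w\in\mathcal W}n_wk_w$ does not depend on $\tau_i$. For $\xi>0$, we have $k_w-\tau_i\to0$ as $\tau_i\to\infty$. It follows that
$$\sum_{w\in\mathcal W}n_w=0,\qquad\sum_{w\in\mathcal W}n_wk_w=0\quad\text{whenever }\xi>0.$$

For $\tau_i>0$, put $u=\xi\tau_i$. Then $k_w=\partial_u\log\sum_{j\le i}e^{uz_j}$. Integrating the last identity over $0<u<1$ gives
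$$\prod_{w\in\mathcal W}(e^{\tau_i}+Z_w)^{n_w}=1,\qquad Z_w=\sum_{j<i}e^{\beta_{w_j}+\tau_j}.$$
Choose $e^{\beta_a}=a$, and $e^{\tau_j}=(D+1)^j$ for $j<i$. The $Z_w$ are then distinct. The product is a rational function of $e^{\tau_i}$ that equals one on an interval, so it has no zeros or poles. Thus $n_w=0$ for all $w\in\mathcal W$, a contradiction.

**No polynomial identity.** Each of the countably many nontrivial integer relations holds only on a null set. We can therefore fix $(\beta,\tau,\xi)$ so that the numbers $k_w$ are linearly independent over $\mathbb Q$. Set $\delta_1=0$, and choose $\delta_2,\dots,\delta_D$ linearly independent over the countable field generated by the $k_w$. The products $\delta_ak_w$, $a\ge2$, are then linearly independent over $\mathbb Q$.

The sequential odds $O_{w,a}=p(a\mid w)/p(1\mid w)$ parametrize all positive laws rationally. So $\Delta(p)$ is a rational function of these odds with a nonzero numerator. In our model, $O_{w,a}=e^{v\delta_ak_w}$. Distinct monomials in the odds become exponentials in $v$ with distinct real exponents, and such exponentials are linearly independent. The numerator is therefore nonzero for some $v$. $\blacksquare$

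## G Proof of Proposition 2

Fix $S\in\mathcal S$, a value of $y_{-S}$, and all tables other than $\psi_S$. The conditional law of $Y_S$ is proportional to $e^{\psi_S}$ times a fixed positive table. By Corollary 1, it is mean-identifiable for almost every $\psi_S$. By Fubini's theorem, these finitely many conditional laws are all mean-identifiable for almost every $(\psi_S)_{S\in\mathcal S}$.

Fix such tables and let $q\in\mathcal F(p)$. For each line $\ell$, put $\lambda_\ell=q(\mathbf 1_\ell)/p(\mathbf 1_\ell)$. The restriction of $q$ to an $S$-slice is either zero or proportional to a law with the same conditional means as $p$ on that slice. In both cases, $\lambda$ is constant over the lines in the slice.

Since $\mathcal S$ is connected and covers $[I]$, all $I$ lines through any point have the same value of $\lambda$. Any two lines are joined by a chain of intersecting lines, so $\lambda$ is constant. Both laws have mass one, so $\lambda\equiv1$. Thus $q$ and $p$ have the same $(I-1)$-site marginals. $\blacksquare$
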